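# On the Optimality of the Twisted Markov Chain: A Proof by Hölder's Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider importance sampling (IS) for the upper tail of a sample average along an irreducible finite-state Markov chain. Suppose that the supremum defining the rate function is attained. Then, among the Markov chains that allow every transition of the original chain, the twisted chain is known to be the unique maximizer of the usual performance exponent. Nakagawa shortened the original proofs by means of the Kullback–Leibler (KL) divergence. We give a simpler proof, which consists of one entrywise matrix identity and one application of Hölder's inequality. It uses no derivative of an eigenvalue, no stationary distribution, and no variational formula or compactness argument. Under the same assumptions, the method places the loss in the exponent between two Rényi divergence rates and gives a finite-length bound on the second moment of the estimate.**

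***Index Terms*—Hölder's inequality, importance sampling, Perron–Frobenius eigenvalue, Rényi divergence, twisted Markov chain.**

## I. Introduction

Importance sampling (IS) estimates a small probability by drawing samples from a modified law and weighting them by the likelihood ratio. Its accuracy depends on the choice of that law. For a large deviation of a sample average along a Markov chain, one usually simulates another Markov chain $Q$ and measures its quality by an exponent $J_Q(c)$. The basic theorem states that $J_Q(c)$ is at most twice the rate function $I(c)$, and that only one chain attains this value, namely the twisted Markov chain (TMC) $P_{t^*}$.

The theorem is due to Bucklew, Ney, and Sadowsky [1], [2]. According to the account in [3], these proofs rest on Jensen's inequality and on a perturbation argument, respectively. More general models are treated in [4], [5], and efficiency criteria for general changes of measure are given in [6].

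The closest earlier work, and the shortest proof known to us, is that of Nakagawa [3, Theorem 3]. It expresses $2I(c)-J_Q(c)$ through Kullback–Leibler (KL) divergences. To do so, it computes the stationary distribution of a TMC, differentiates the Perron–Frobenius eigenvalue to obtain $E_{P_{t^*}}[f]=c$, identifies $I(c)$ with a divergence, and introduces a second family of twisted chains depending on $Q$.

In this correspondence, we prove the theorem without any of these steps. Three matrices enter the problem: the matrix defining $J_Q$, the matrix $Q$, and the TMC. In their entrywise product $Q$ cancels, so their geometric mean is, up to a scalar and a diagonal similarity, one of the matrices defining $I$. Hölder's inequality then gives the bound and the uniqueness together. The only property of $t^*$ that we use is that it is a maximizer.

The way we apply Hölder's inequality to eigenvectors is a standard proof of Kingman's log-convexity of the spectral radius [7], [8], and the computation showing that the TMC attains the bound is classical (cf. [3, Lemma 3]). Both are written out below. Our contribution is the choice of the three factors, which we have not seen used for this theorem. The proof is contained in Section III. Section IV gives two supplements.

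## II. Importance Sampling for a Finite Markov Chain

Let $P_0=(P_0(y|x))$ be an irreducible Markov chain on a finite set $\Omega$, started from its stationary distribution $p_0$. Let $f$ be a real function on $\Omega\times\Omega$ with $\sum_{x,y}p_0(x)P_0(y|x)f(x,y)=0$, and let $c>0$. The quantity to be estimated is $\alpha_n=P_0(A_n)$, where

$$A_n=\Big\{\boldsymbol x\in\Omega^n \;\Big|\; \sum_{i=1}^{n-1}f(x_i,x_{i+1})>(n-1)c\Big\}. \tag{1}$$

For an irreducible nonnegative matrix $M$, write $\rho(M)$ for its spectral radius. By the Perron–Frobenius theorem [9], $\rho(M)$ is a positive eigenvalue with strictly positive left and right eigenvectors, each unique up to scale. We call them Perron vectors. For real $t$, put

$$L_t(x,y)=P_0(y|x)e^{tf(x,y)},\qquad \lambda_t=\rho(L_t), \tag{2}$$

$$\varphi(t)=ct-\log\lambda_t,\qquad I(c)=\sup_{t\in\mathbb R}\varphi(t). \tag{3}$$

As in [3], $t^*$ denotes a point at which this supremum is attained. Every statement that mentions $t^*$ assumes that such a point exists.

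The following known result explains the role of $I(c)$. We use it only in the last paragraph of Section IV.

*Theorem 1 (see [2], [10, Sec. 3.1]):* If $t^*$ exists, then $\alpha_n=e^{-nI(c)+o(n)}$. □

A *simulation Markov chain* is a stochastic matrix $Q$ on $\Omega$ such that $Q(y|x)>0$ whenever $P_0(y|x)>0$, run from a strictly positive initial distribution. The IS estimate of $\alpha_n$ is the average of $\mathbf 1_{A_n}(\boldsymbol x)P_0(\boldsymbol x)/Q(\boldsymbol x)$ over $k$ independent paths drawn from $Q$. It is unbiased, and its variance is $(m_n(Q)-\alpha_n^2)/k$, where

$$m_n(Q)=\sum_{\boldsymbol x\in A_n}\frac{P_0(\boldsymbol x)^2}{Q(\boldsymbol x)}. \tag{4}$$

Here and below, a quotient whose numerator is zero is taken to be zero.

## III. Optimality of the Twisted Markov Chain

### A. The Twisted Chain and the Performance Exponent

Let $w_t$ be a right Perron vector of $L_t$. The TMC $P_t$ is the stochastic matrix

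$$P_t(y|x)=L_t(x,y)\,\frac{w_t(y)}{\lambda_t\,w_t(x)}. \tag{5}$$

Fix a simulation Markov chain $Q$. For real $s$, put

$$M_s(x,y)=\frac{P_0(y|x)^2}{Q(y|x)}\,e^{sf(x,y)},\qquad \zeta_{Q,s}=\rho(M_s), \tag{6}$$

$$J_Q(c)=\sup_{s\in\mathbb R}\,(cs-\log\zeta_{Q,s}). \tag{7}$$

Following [3], we call $Q$ *optimal* if it maximizes $J_Q(c)$. To compare $Q$ with $P_t$, we use

$$B_t(x,y)=\sqrt{Q(y|x)P_t(y|x)},\qquad \kappa_t=\rho(B_t). \tag{8}$$

The matrices $L_t$, $M_s$, and $B_t$ have the same zero entries as $P_0$, so they are all irreducible.

### B. Two Lemmas and the Optimality Theorem

The first lemma is a standard comparison principle [9].

*Lemma 1:* Let $M$ be an irreducible nonnegative matrix, and let $z$ be a strictly positive vector with $Mz\le az$ componentwise. Then $\rho(M)\le a$, with equality if and only if $Mz=az$. □

*Proof:* For a left Perron vector $\ell$ of $M$, we have $\ell^{\mathsf T}(az-Mz)=(a-\rho(M))\,\ell^{\mathsf T}z$. The left side is nonnegative and vanishes only when $Mz=az$. □

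Row $x$ of $B_t$ has the sum $1-\frac12\sum_y\big(\sqrt{Q(y|x)}-\sqrt{P_t(y|x)}\big)^2$. Hence Lemma 1, with $z\equiv1$ and $a=1$, gives

$$\kappa_t\le1,\quad\text{with equality if and only if } Q=P_t. \tag{9}$$

The second lemma is the main step.

*Lemma 2:* For all real $s,t$ and $r=(s+t)/3$,

$$\lambda_r^3\le\lambda_t\,\zeta_{Q,s}\,\kappa_t^2. \tag{10}$$

*Proof:* By (5), (6), and (8), the factor $Q$ cancels in $M_s(x,y)B_t(x,y)^2$, and we obtain

$$L_r(x,y)^3\,w_t(y)=\lambda_t\,w_t(x)\,M_s(x,y)\,B_t(x,y)^2. \tag{11}$$

Let $v$ and $u$ be right Perron vectors of $M_s$ and $B_t$, and put $z(x)=\big(w_t(x)v(x)u(x)^2\big)^{1/3}$. By (11) and Hölder's inequality,

$$\begin{aligned}
\sum_y L_r(x,y)z(y)&=\big(\lambda_tw_t(x)\big)^{1/3}\sum_y\big(M_s(x,y)v(y)\big)^{1/3}\big(B_t(x,y)u(y)\big)^{2/3}\\
&\le\big(\lambda_tw_t(x)\big)^{1/3}\big(\zeta_{Q,s}v(x)\big)^{1/3}\big(\kappa_tu(x)\big)^{2/3}\\
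&=\big(\lambda_t\,\zeta_{Q,s}\,\kappa_t^2\big)^{1/3}z(x).
\end{aligned}$$

Lemma 1 now gives (10). □

We can now prove the optimality theorem, in the form stated in [3, Theorem 3].

*Theorem 2:* Let $t^*$ attain the supremum in (3). Every simulation Markov chain $Q$ satisfies

$$J_Q(c)\le2I(c), \tag{12}$$

with equality if and only if $Q=P_{t^*}$. □

*Proof:* Take logarithms in (10) and use $cs=3cr-ct$. This gives

$$cs-\log\zeta_{Q,s}\le3\varphi(r)-\varphi(t)+2\log\kappa_t. \tag{13}$$

Put $t=t^*$. Since $\varphi(r)\le I(c)=\varphi(t^*)$, the supremum over $s$ satisfies

$$J_Q(c)\le2I(c)+2\log\kappa_{t^*}. \tag{14}$$

By (9), this proves (12) and shows that the inequality is strict when $Q\ne P_{t^*}$.

If $Q=P_{t^*}$, then (5) and (6) give $M_{2t^*}(x,y)=\lambda_{t^*}L_{t^*}(x,y)\,w_{t^*}(x)/w_{t^*}(y)$. Thus $M_{2t^*}$ is similar to $\lambda_{t^*}L_{t^*}$, and $\zeta_{Q,2t^*}=\lambda_{t^*}^2$. Choosing $s=2t^*$ in (7) yields $J_Q(c)\ge2\varphi(t^*)=2I(c)$. □

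*Remark 1:* Inequality (12) does not need the existence of $t^*$. It is trivial if $I(c)=\infty$. Otherwise (9) and (13) give $J_Q(c)\le3I(c)-\varphi(t)$ for every $t$, and we take the infimum over $t$.

*Remark 2:* The choice $t=s/2$ in (10) gives the Cauchy–Schwarz bound $\lambda_{s/2}^2\le\zeta_{Q,s}\kappa_{s/2}^2$. This also proves (12), but its defect $\kappa_{s/2}$ depends on $s$. Uniqueness would then require showing that the supremum in (7) is attained and locating the maximizer. The third factor lets us keep $t=t^*$ fixed while $s$ varies, which removes both tasks.

## IV. Relation of $Q$ and $P_{t^*}$

This section is not needed for Theorem 2. Throughout it, we assume that $t^*$ exists.

### A. Loss in the Exponent

For $a\in\{1/2,2\}$, put

$$D_a(P\|Q)=\frac1{a-1}\log\rho\Big(\big(P(y|x)^aQ(y|x)^{1-a}\big)_{x,y\in\Omega}\Big). \tag{15}$$

This is the eigenvalue expression for the Rényi divergence rate of order $a$ [11].

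*Corollary 1:* Every simulation Markov chain $Q$ satisfies

$$D_{1/2}(P_{t^*}\|Q)\le2I(c)-J_Q(c)\le D_2(P_{t^*}\|Q). \tag{16}$$

*Proof:* The left inequality is (14). For the right one, (5) and (6) give

$$M_{2t^*}(x,y)=\lambda_{t^*}^2\,\frac{P_{t^*}(y|x)^2}{Q(y|x)}\,\frac{w_{t^*}(x)^2}{w_{t^*}(y)^2}.$$

Hence $\log\zeta_{Q,2t^*}=2\log\lambda_{t^*}+D_2(P_{t^*}\|Q)$, and we take $s=2t^*$ in (7). □

An exact expression for the loss in terms of KL divergences is given in [3, Corollary 1]. We do not rederive that expression or its geometric interpretation.

### B. Paths of Finite Length

The same three factors can be applied to whole paths. This bounds the second moment (4) directly, without passing through $J_Q(c)$, and it does not require $Q$ to be Markov. For related uses of Rényi divergences in changes of measure, see [12].

Start $P_{t^*}$ from $p_0$, and put

$$\eta_n=\frac{\min_xw_{t^*}(x)}{\max_xw_{t^*}(x)}\,e^{(n-1)I(c)},\qquad \beta_n(Q)=\sum_{\boldsymbol x\in\Omega^n}\sqrt{Q(\boldsymbol x)P_{t^*}(\boldsymbol x)}. \tag{17}$$

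*Theorem 3:* Suppose that $\alpha_n>0$. Let $Q$ be any probability distribution on $\Omega^n$ that is positive wherever $P_0$ is positive. Then

$$\frac{m_n(Q)}{\alpha_n^2}\ge\frac{\eta_n\alpha_n}{\beta_n(Q)^2},\qquad \frac{m_n(P_{t^*})}{\alpha_n^2}\le\frac1{\eta_n\alpha_n}. \tag{18}$$

*Proof:* We first check that $t^*\ge0$. Jensen's inequality applied to $L_tw_t=\lambda_tw_t$ gives

$$\log\lambda_t+\log w_t(x)\ge\sum_yP_0(y|x)\big(tf(x,y)+\log w_t(y)\big).$$

Averaging over $p_0$ shows that $\log\lambda_t\ge0$. Hence $\varphi(t)<0=\varphi(0)$ for $t<0$, and so $t^*\ge0$.

Multiplying (5) along a path now gives $P_{t^*}(\boldsymbol x)\ge\eta_nP_0(\boldsymbol x)$ on $A_n$. The second inequality in (18) follows at once. For the first, Hölder's inequality gives

$$\eta_n^{1/3}\alpha_n\le\sum_{\boldsymbol x\in A_n}\Big(\frac{P_0(\boldsymbol x)^2}{Q(\boldsymbol x)}\Big)^{1/3}\Big(\sqrt{Q(\boldsymbol x)P_{t^*}(\boldsymbol x)}\Big)^{2/3}\le m_n(Q)^{1/3}\beta_n(Q)^{2/3},$$

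and we take cubes. □

By Theorem 1, $\eta_n\alpha_n=e^{o(n)}$, so the relative second moment under $P_{t^*}$ is subexponential. For a simulation Markov chain $Q$, let $u$ be a right Perron vector of $B_{t^*}$. Then

$$\beta_n(Q)\le\max_x\sum_y(B_{t^*}^{\,n-1})(x,y)\le\frac{\max_x u(x)}{\min_x u(x)}\,\kappa_{t^*}^{\,n-1}.$$

By (9) and (18), the relative second moment, and with it the relative variance, therefore grows exponentially for every simulation Markov chain $Q\ne P_{t^*}$.

## V. Conclusion

We proved that, for an irreducible finite-state Markov chain for which $t^*$ exists, $P_{t^*}$ is the unique optimal simulation Markov chain. The proof needs only the existence of Perron vectors, the identity (11), and Hölder's inequality. The same argument bounds the loss in the exponent for any other simulation Markov chain, as well as the second moment for paths of finite length.
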